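\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmid}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{An Interpolation--Free Complexity Analysis of the\\ Regular Simplicial Search Method}
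\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regular simplicial search method (RSSM) minimizes a function without derivatives by reflecting and shrinking a regular simplex. Cao, Hu and Wang proved that it finds an $\varepsilon$--stationary point of a smooth nonconvex function within $\cO(n^3/\varepsilon^2)$ iterations. Their proof rests on a theory of sharp error bounds for linear interpolation and extrapolation. We prove the same explicit bound, with a slightly better constant, in about one page. We use only Taylor's inequality and a ball that fits inside the union of the simplex and its mirror image. The same lemmas give linear convergence under the Polyak--\L{}ojasiewicz condition, and bounds with the factor $n^3$ in the convex and strongly convex cases. An example shows that the factor $n^2$ previously stated for these last two cases is incorrect.
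\end{abstract}

\section{Introduction}\label{sec:intro}

In derivative--free optimization (DFO), a function $f:\R^n\to\R$ must be minimized from its values alone~\cite{CSV}. The two main families of DFO methods come with different styles of analysis.

\textbf{Model--based methods} fit a surrogate to the sampled values. They are analyzed by bounding the error of the surrogate and of its gradient.

\textbf{Direct search methods} only compare values. For the directional ones, the central fact is that a failed iteration certifies a small gradient~\cite{KLT}. For the simplex--type ones, which go back to Spendley et al.~\cite{SHH} and Nelder and Mead~\cite{NM}, complexity bounds are recent and have been obtained in the model--based style.

In particular, Cao, Hu and Wang~\cite{CHW} introduced the regular simplicial search method (RSSM). Their main theorem \cite[Theorem~4.6]{CHW} is an explicit $\cO(n^3/\varepsilon^2)$ iteration bound for smooth nonconvex functions. Its proof, the only one we know of, imports from~\cite{CWY} a sharp error bound for linear extrapolation and two estimates on the simplex gradient. Applying the error bound involves a semidefinite program, the spectrum of a matrix attached to each query point, and a sign condition on a family of multipliers.

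This paper analyzes RSSM in the direct search style and needs none of these tools. The contributions are as follows.
\begin{itemize}
\item We give a short, self--contained proof of \cite[Theorem~4.6]{CHW}, including its explicit constants, for every dimension and all parameter values. The whole proof consists of Lemmas~\ref{lem:ball}, \ref{lem:reject} and~\ref{lem:potential} and the count in Theorem~\ref{thm:main}.
\item Under the Polyak--\L{}ojasiewicz (PL) condition, the same lemmas give the bound $\cO(n^3\log(2n/\varepsilon))$. This implies the $\cO(n^2/\varepsilon^2)$ bound for $\varepsilon<1/n$ in \cite[Theorem~4.7]{CHW}.
\item For convex and strongly convex functions we obtain $\cO(n^3/\varepsilon)$ and $\cO(n^3\log(2n/\varepsilon))$. We do not recover the factor $n^2$ stated in \cite[Section~5]{CHW}, because it is false: on $\frac12\|\bx\|^2$, RSSM can need $\Omega(n^{5/2})$ iterations to reach a fixed accuracy.
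\end{itemize}

Section~\ref{sec:prelim} explains the idea and the geometry behind it, and Section~\ref{sec:algorithm} recalls the algorithm. Section~\ref{sec:nonconvex} proves the main theorem and its PL version. Section~\ref{sec:convex} treats convex functions, and Section~\ref{sec:conclusion} closes with an open question. The lower bound is proved in the appendix.

\subsection{Related Work}

In 1979, Yu~\cite{Yu} established convergence for the method of Spendley et al. In 1980, Rykov~\cite{Rykov} estimated convergence rates on convex and strongly convex functions for simplex methods that may reflect several vertices. In 1998, McKinnon~\cite{McKinnon} showed that the Nelder--Mead method can stall at a nonstationary point. Safeguards based on sufficient decrease were proposed the next year by Kelley~\cite{Kelley} and Tseng~\cite{Tseng}.

In 2013, Vicente~\cite{Vicente} bounded the complexity of directional direct search. In 2014, Kone\v{c}n\'y and Richt\'arik~\cite{KR} gave a brief analysis of a variant whose step size never grows. Both use the cosine measure argument~\cite{KLT}, in which one--sided bounds on directional derivatives control the gradient because the convex hull of the directions contains a ball. Our Lemma~\ref{lem:reject} adapts that argument to a single failed reflection. The count by radii in Lemma~\ref{lem:blocks} follows~\cite{KR}.

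In 2023, Cao, Wen and Yuan~\cite{CWY} obtained an $\cO(n^3/\varepsilon^2)$ bound for a simplex of fixed small radius, and in 2025 shrinking steps were added in~\cite{CHW}. From~\cite{CHW} we keep the outer plan, which is to bound the radius from below and to track the average vertex value. Our Lemma~\ref{lem:potential} condenses their Lemmas~4.2, 4.3 and~4.5 by adding a multiple of the squared radius to this average. Such potentials are familiar from stochastic DFO; see, e.g.,~\cite{Dzahini}.

\subsection{Notation}

A simplex is \emph{regular} if all its edges have equal length. At iteration $k$ the method holds a regular simplex $\Theta_k\subset\R^n$, and we write:
\begin{itemize}
\item $\bx_1,\dots,\bx_{n+1}$: the vertices, ordered so that $f(\bx_1)\le\dots\le f(\bx_{n+1})$;
\item $\bc_k$ and $\delta_k=\|\bx_i-\bc_k\|$: the centroid and the radius;
\item $\bw=\bx_{n+1}$ and $\bmid=\frac1n\sum_{i=1}^n\bx_i$: the worst vertex and the center of the opposite facet;
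\item $h=\|\bw-\bmid\|$ and $\bx_r=2\bmid-\bw$: the height and the reflected point;
\item $\bar d_k=\frac1{n+1}\sum_{i=1}^{n+1}f(\bx_i)-f^\star$ and $d_k=f(\bc_k)-f^\star$: the average and central gaps, where $f^\star=\min f$.
\end{itemize}
The index $k$ is dropped within a single iteration. In $\cO(\cdot)$ bounds only $n$ and $\varepsilon\in(0,1]$ vary.

\section{Intuition and Preliminaries}\label{sec:prelim}

\subsection{Intuition}

A reflection tests only one new point. When it fails, however, we learn that no vertex is much higher than \emph{either} $\bw$ or $\bx_r$. To first order, no vertex is then much higher than their midpoint $\bmid$. Neither is $\bx_r$, since the line from the worst vertex through $\bmid$ runs downhill. These $n+2$ points surround a ball centered at $\bmid$, and a linear function that rises little on a ball has a small gradient. Thus there is no need to predict $f(\bx_r)$ from the vertex values, or to approximate the gradient.

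\subsection{Geometry of a Reflection}

The vectors $\bv_i=\bx_i-\bc$ have length $\delta$ and equal pairwise inner products, and they sum to zero. Hence $\ip{\bv_i}{\bv_j}=-\delta^2/n$ for $i\ne j$, and $\bmid-\bc=-\bv_{n+1}/n$. It follows that
\begin{equation}\label{eq:geom}
h=\Bigl(1+\frac1n\Bigr)\delta,\qquad
\|\bx_r-\bc\|=\Bigl(1+\frac2n\Bigr)\delta,\qquad
\|\bx_i-\bx_j\|^2=2h\delta\quad(i\ne j).
\end{equation}

\begin{lemma}[Inscribed Ball]\label{lem:ball}
The convex hull of $\bx_1,\dots,\bx_{n+1},\bx_r$ contains the closed ball with center $\bmid$ and radius $h/n$.
\end{lemma}

\begin{proof}
For $i\le n$, the signed distance to the facet hyperplane opposite $\bx_i$ equals $h$ at $\bx_i$ and $0$ at the other vertices. Being affine, it equals $h/n$ at $\bmid$, so it is nonnegative on the ball. The remaining facet hyperplane cuts the ball in half, and the half facing $\bw$ therefore lies in the simplex. The other half lies in the mirror image of the simplex, whose vertices are $\bx_1,\dots,\bx_n,\bx_r$.
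\end{proof}

\subsection{Assumptions and Preliminaries}

\begin{assumption}\label{as:smooth}
The gradient of $f$ is Lipschitz on $\R^n$ with constant $L>0$, and $f$ has a minimum value $f^\star$.
\end{assumption}

This assumption is in force everywhere below. Smoothness enters only through Taylor's inequality,
\begin{equation}\label{eq:taylor}
\bigl|f(\bx)-f(\bz)-\ip{\nabla f(\bz)}{\bx-\bz}\bigr|\le\frac L2\|\bx-\bz\|^2
\qquad\text{for all }\bx,\bz\in\R^n .
\end{equation}

\section{The Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg} restates \cite[Algorithm~2]{CHW}. Both of its operations keep the simplex regular. By~\eqref{eq:geom}, the decrease demanded by the acceptance test equals $2\beta Lh\delta$.

\begin{algorithm}[ht]
\caption{Regular Simplicial Search Method}\label{alg}
\begin{algorithmic}[1]
\Require A regular simplex $\Theta_0$ of radius $\delta_0$, and parameters $\gamma\in(0,1)$, $\beta>0$, $L$.
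\For{$k=0,1,2,\dots$}
\State Order the vertices of $\Theta_k$ by value and evaluate $f(\bx_r)$.
\If{$f(\bx_r)\le f(\bw)-\frac{2n+2}{n}\beta L\delta_k^2$}
\State \emph{Reflection step:} replace $\bw$ by $\bx_r$, so that $\delta_{k+1}=\delta_k$.
\Else
\State \emph{Shrinking step:} replace $\bx_i$ by $\gamma\bx_i+(1-\gamma)\bx_1$ for $i\ge2$, so that $\delta_{k+1}=\gamma\delta_k$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Complexity on Nonconvex Smooth Functions}\label{sec:nonconvex}

As in~\cite{CHW}, the quantity to bound is $N_\varepsilon=\inf\{k\ge0:\|\nabla f(\bc_k)\|\le\varepsilon\}$. Fix any number
\begin{equation}\label{eq:kappa}
\kappa\ \ge\ (\beta+1)n+\frac1{n+1}.
\end{equation}
The constant $(\beta+1)n+\sqrt n/2$ of~\cite{CHW} is admissible for every $n\ge1$. In $\cO(\cdot)$ bounds we take $\kappa=\cO(n)$.

\subsection{Worst--Case Complexity in the General Nonconvex Case}

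\subsubsection{Sufficient Condition for Reflection}

\begin{lemma}[Gradient at a Shrinking Step]\label{lem:reject}
If iteration $k$ is a shrinking step, then $\|\nabla f(\bc_k)\|<\kappa L\delta_k$.
\end{lemma}

\begin{proof}
Let $\bg=\nabla f(\bc)$. Using~\eqref{eq:taylor} twice with $\bz=\bc$ gives, for all $\bx$ and $\by$,
\[
\ip{\bg}{\bx-\by}\le f(\bx)-f(\by)+\frac L2\bigl(\|\bx-\bc\|^2+\|\by-\bc\|^2\bigr).
\]
Since $\bx_r$ is rejected, $f(\bx_i)\le f(\bw)<f(\bx_r)+2\beta Lh\delta$ for all $i\le n+1$. So by~\eqref{eq:geom},
\[
\ip{\bg}{\bx_i-\bw}\le L\delta^2,\qquad
\ip{\bg}{\bx_i-\bx_r}<2\beta Lh\delta+\Bigl(1+\frac2n+\frac2{n^2}\Bigr)L\delta^2 .
\]
The mean of these two inequalities is
\[
\ip{\bg}{\bx_i-\bmid}<b:=(\beta+1)Lh\delta+\frac{L\delta^2}{n^2},
\]
and the mean of the first one over $i\le n$ gives $\ip{\bg}{\bx_r-\bmid}=\ip{\bg}{\bmid-\bw}\le L\delta^2<b$. Hence $\ip{\bg}{\bx-\bmid}<b$ for every $\bx$ in the ball of Lemma~\ref{lem:ball}. This says that $\|\bg\|<nb/h=\bigl((\beta+1)n+\frac1{n+1}\bigr)L\delta$.
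\end{proof}

\subsubsection{Potential Change due to Reflection and Shrinking Steps}

\begin{lemma}[Monotone Potential]\label{lem:potential}
The nonnegative quantity $\Phi_k:=\bar d_k+\frac{L\gamma}{1+\gamma}\delta_k^2$ falls by at least $2\beta L\delta_k^2/n$ at a reflection step, and does not rise at a shrinking step.
\end{lemma}

\begin{proof}
The first claim is the acceptance test divided by $n+1$. For the second, let $\bz=\gamma\bx_i+(1-\gamma)\bx_1$. Combine~\eqref{eq:taylor} at $\bx=\bx_i$ and at $\bx=\bx_1$ with weights $\gamma$ and $1-\gamma$. The gradient terms cancel, leaving
\[
f(\bz)\le\gamma f(\bx_i)+(1-\gamma)f(\bx_1)+\frac L2\gamma(1-\gamma)\|\bx_i-\bx_1\|^2
\le f(\bx_i)+\gamma(1-\gamma)Lh\delta .
\]
Only $n$ of the $n+1$ vertices move, so $\bar d$ rises by at most $\gamma(1-\gamma)L\delta^2$. The second term of $\Phi$ falls by exactly this amount.
\end{proof}

\subsubsection{Worst--Case Complexity (I)}

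\begin{theorem}[General Worst--Case Complexity]\label{thm:main}
Let Assumption~\ref{as:smooth} hold, let $\varepsilon>0$, and let $\delta_0>\bar\delta:=\gamma\varepsilon/(L\kappa)$. Then, with $\psi_0=\frac{L\gamma}{1+\gamma}\delta_0^2$,
\[
N_\varepsilon\ \le\ \frac{L(\bar d_0+\psi_0)\,n\kappa^2}{2\beta\gamma^2\varepsilon^2}+\frac{\log(\bar\delta/\delta_0)}{\log\gamma}
\ =\ \cO\Bigl(\frac{n^3}{\varepsilon^2}\Bigr).
\]
\end{theorem}

\begin{proof}
Take any integer $0\le N\le N_\varepsilon$, and let the first $N$ iterations consist of $N_r$ reflection steps and $N_s$ shrinking steps. By Lemma~\ref{lem:reject}, each of these shrinking steps starts from a radius above $\varepsilon/(L\kappa)$, and so ends at a radius above $\bar\delta$. Thus $\delta_k\ge\gamma^{N_s}\delta_0>\bar\delta$ for all $k\le N$, which bounds $N_s$ by the second term. Lemma~\ref{lem:potential} now gives $N_r\cdot2\beta L\bar\delta^2/n\le\Phi_0=\bar d_0+\psi_0$, which bounds $N_r$ by the first term.
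\end{proof}

\begin{remark}
With $\kappa=(\beta+1)n+\sqrt n/2$, this is exactly \cite[Theorem~4.6]{CHW}. Equality in~\eqref{eq:kappa} gives a smaller constant when $n\ge2$. The first $N$ iterations use $n+1+N+nN_s$ function values, so the evaluation count has the same order.
\end{remark}

The proof of the main theorem is complete. The rest of the paper deals with the other function classes considered in~\cite{CHW}.

\subsection{Worst--Case Complexity under the PL Condition}

\begin{assumption}\label{as:pl}
There is $\mu>0$ such that $\|\nabla f(\bx)\|^2\ge2\mu\,(f(\bx)-f^\star)$ for all $\bx\in\R^n$.
\end{assumption}

We now count the iterations at each radius separately. Put $K_0=n\Phi_0/(2\beta L\delta_0^2)$. The number of shrinking steps that start from a radius above $r>0$ is at most
\[
\nu(r):=\max\Bigl\{0,\Bigl\lceil\frac{\log(r/\delta_0)}{\log\gamma}\Bigr\rceil\Bigr\}.
\]
Also, averaging~\eqref{eq:taylor} over the vertices with $\bz=\bc_k$ gives
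\begin{equation}\label{eq:centroid}
\bar d_k\le d_k+\tfrac12L\delta_k^2 .
\end{equation}

\begin{lemma}[Work per Radius]\label{lem:blocks}
Let $J$ be the set of shrinking steps among the first $N$ iterations. Under Assumption~\ref{as:smooth} alone,
\begin{equation}\label{eq:blocks}
N\le K_0+\sum_{j\in J}\biggl[1+\frac{n}{2\beta\gamma^2}\Bigl(1+\frac{d_j}{L\delta_j^2}\Bigr)\biggr].
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:potential}, at most $K_0$ reflection steps occur at radius $\delta_0$, and at most $n\Phi_j/(2\beta L\gamma^2\delta_j^2)$ occur at the radius $\gamma\delta_j$ created by $j\in J$. By~\eqref{eq:centroid}, $\Phi_j\le d_j+L\delta_j^2$.
\end{proof}

\subsubsection{Worst--Case Complexity (II)}

\begin{theorem}[Complexity under the PL Condition]\label{thm:pl}
Let Assumption~\ref{as:pl} hold and put $K=1+\frac{n}{2\beta\gamma^2}\bigl(1+\frac{\kappa^2L}{2\mu}\bigr)$. Then
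\[
N_\varepsilon\le K_0+K\,\nu\Bigl(\frac{\varepsilon}{L\kappa}\Bigr)=\cO\Bigl(n^3\log\frac{2n}{\varepsilon}\Bigr).
\]
In particular, $N_\varepsilon=\cO(n^2/\varepsilon^2)$ for $\varepsilon<1/n$.
\end{theorem}

\begin{proof}
Use~\eqref{eq:blocks} with $N\le N_\varepsilon$. For $j\in J$, Lemma~\ref{lem:reject} gives $\delta_j>\varepsilon/(L\kappa)$ and, with the PL condition, $d_j\le\kappa^2L^2\delta_j^2/(2\mu)$. So the sum has at most $\nu(\varepsilon/(L\kappa))$ terms, each at most $K$. If $n<1/\varepsilon$, then $n\log(2n/\varepsilon)\le\varepsilon^{-1}\log(2\varepsilon^{-2})=\cO(\varepsilon^{-2})$.
\end{proof}

\section{Complexity on Convex and Strongly Convex Smooth Functions}\label{sec:convex}

Here the quantity to bound is $N'_\varepsilon=\inf\{k\ge0:\bar d_k\le\varepsilon\}$. For convex $f$ we have $d_k\le\bar d_k$, so the centroid at that iteration is $\varepsilon$--optimal.

\subsection{Worst--Case Complexity under Convexity}

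\begin{assumption}\label{as:convex}
The function $f$ is convex, and the set $\{\bx:f(\bx)\le f^\star+\bar d_0\}$ lies within distance $R$ of a minimizer $\bx^\star$.
\end{assumption}

\begin{theorem}[Convex Case]\label{thm:convex}
Let Assumption~\ref{as:convex} hold and put $r=\min\{\varepsilon/(2\kappa LR),\sqrt{\varepsilon/L}\}$. Then
\[
N'_\varepsilon\le K_0+\Bigl(1+\frac n{2\beta\gamma^2}\Bigr)\nu(r)+\frac{n\kappa R}{2\beta\gamma^2(1-\gamma)\,r}=\cO\Bigl(\frac{n^3}{\varepsilon}\Bigr).
\]
\end{theorem}

\begin{proof}
By convexity, shrinking raises no vertex value. Hence $d_k\le\bar d_k\le\bar d_0$ and $\|\bc_k-\bx^\star\|\le R$ for all $k$. Use~\eqref{eq:blocks} with $N\le N'_\varepsilon$. For $j\in J$, convexity and Lemma~\ref{lem:reject} give $d_j\le R\|\nabla f(\bc_j)\|\le\kappa LR\delta_j$. Since $\bar d_j>\varepsilon$, inequality~\eqref{eq:centroid} forces $\delta_j>r$. Thus $|J|\le\nu(r)$, and a geometric series gives
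\[
\sum_{j\in J}\frac{d_j}{L\delta_j^2}\le\kappa R\sum_{j\in J}\frac1{\delta_j}\le\frac{\kappa R}{(1-\gamma)r}.\qedhere
\]
\end{proof}

\subsection{Worst--Case Complexity under Strong Convexity}

\begin{theorem}[Strongly Convex Case]\label{thm:strong}
Let $f$ be $\mu$--strongly convex or, more generally, let Assumption~\ref{as:pl} hold. Put $r=\sqrt{2\mu\varepsilon/(L\mu+\kappa^2L^2)}$. Then
\[
N'_\varepsilon\le K_0+K\,\nu(r)=\cO\Bigl(n^3\log\frac{2n}\varepsilon\Bigr).
\]
\end{theorem}

\begin{proof}
Use~\eqref{eq:blocks} with $N\le N'_\varepsilon$. As in Theorem~\ref{thm:pl}, $d_j\le\kappa^2L^2\delta_j^2/(2\mu)$ for $j\in J$, so each term of the sum is at most $K$. Since $\bar d_j>\varepsilon$, inequality~\eqref{eq:centroid} forces $\delta_j>r$.
\end{proof}

\subsection{Dependence on the Dimension}

For $\beta=\frac12$, Theorems~5.11 and~5.12 of~\cite{CHW} assert bounds of order $n^2/\varepsilon$ and $n^2\log(1/\varepsilon)$. Both depend on \cite[Lemma~5.3]{CHW}, a convex version of Lemma~\ref{lem:reject} with the constant $\beta n+\frac{\sqrt n}2-\frac{n+1}2$. The three inequalities in the proof of that lemma actually give $\beta n+\frac{\sqrt n}2+\frac{n+1}2$, which is of order $n$ also at $\beta=\frac12$. With this sign corrected, the argument of~\cite{CHW} yields the factor $n^3$, as ours does. The next result, proved in the appendix, shows that no argument can yield $n^2$.

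\begin{proposition}[Lower Bound]\label{prop:lower}
Fix $\beta>0$ and $\gamma\in(0,1)$. Let $f(\bx)=\frac12\|\bx\|^2$, let $\be$ be a unit vector, and let $\Theta_0$ have centroid $2\be$ and a vertex at $\be$. Thus $L=\mu=\delta_0=1$, $\bar d_0=\frac52$ and $R=\sqrt5$ in every dimension. Then, as $n\to\infty$, Algorithm~\ref{alg} performs $\Omega(n^{5/2})$ reflection steps before $\bar d_k\le\frac14$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

The complexity theorem for RSSM needs no interpolation theory. A rejected reflection bounds the linearization of $f$ from above on a ball, which bounds the gradient, and one potential then counts the steps. Whether the factor $n^3$ can be lowered to $n^{5/2}$, matching Proposition~\ref{prop:lower}, is left open.

\appendix
\section*{Appendix: Proof of the Lower Bound}

We prove Proposition~\ref{prop:lower}. None of the upper bounds depends on this appendix. Implied constants depend only on $\beta$ and $\gamma$.

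\subsection*{A.1. Effect of a Reflection}

For $f=\frac12\|\cdot\|^2$ we have $\bar d=\frac12(\|\bc\|^2+\delta^2)$ and $f(\bx_i)=\bar d+\ip{\bc}{\bv_i}$. Put
\[
y_i=\ip{\bc}{\bv_i}-\frac{\delta^2}n,\qquad s=y_{n+1}=\max_i y_i .
\]
A reflection sends $\bc$ to $\bc-\frac2n\bv_{n+1}$, sends $\bv_{n+1}$ to $-\bv_{n+1}$, and sends $\bv_i$ to $\bv_i+\frac2n\bv_{n+1}$ for $i\le n$. Since $\ip{\bv_i}{\bv_{n+1}}=-\delta^2/n$ for $i\le n$, the new values, before reordering, are
\begin{equation}\label{eq:dyn}
\bar d'=\bar d-\frac{2s}n,\qquad y_{n+1}'=-s,\qquad y_i'=y_i+\frac{2s}n\quad(i\le n).
\end{equation}
In particular, the reflection is accepted if and only if $s\ge\beta\delta^2$.

\subsection*{A.2. The Initial Shrinking Steps}

As long as only shrinking steps have occurred, the best vertex is $\be$, the centroid is $(1+\delta)\be$, and $y_i=\delta/n$ for $i\ge2$. Then $s=\delta/n$ and $\bar d>\frac12$. So the method keeps shrinking until the first index $k_0$ with $\delta_{k_0}\le1/(\beta n)$, and $\bar d_{k_0}>\frac12$.

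\subsection*{A.3. A Third Moment Estimate}

By convexity $\bar d$ never rises, so $\|\bc\|^2+\delta^2\le5$ throughout. We have $\sum_i\bv_i\bv_i^\top=(1+\frac1n)\delta^2I$, as one checks by applying both sides to each $\bv_j$. Therefore
\[
\sum_{i=1}^{n+1}y_i^2=\Bigl(1+\frac1n\Bigr)\delta^2\Bigl(\|\bc\|^2+\frac{\delta^2}n\Bigr)\le10\,\delta^2,
\qquad\text{and so}\qquad M:=\sum_{i=1}^{n+1}y_i^3=\cO(\delta^3).
\]
At an accepted reflection, $s>0$ and $\sum_{i\le n}y_i=-(1+\frac1n)\delta^2-s<-s$. Hence~\eqref{eq:dyn} gives
\begin{equation}\label{eq:third}
M'-M=-2s^3+\frac{6s}n\sum_{i\le n}y_i^2+\frac{12s^2}{n^2}\sum_{i\le n}y_i+\frac{8s^3}{n^2}
\ \le\ -2s^3+30\,\delta^2(\bar d-\bar d').
\end{equation}
A shrinking step moves $\bc$ by $(1-\gamma)\delta$, so it changes $\bar d$ by $\cO(\delta)$. It changes $M$ by $\cO(\delta^3)$. The radii decrease geometrically, so all shrinking steps from $k_0$ on together change $\bar d$ by $\cO(n^{-1})$ and $M$ by $\cO(n^{-3})$.

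Let $s_1,\dots,s_T$ be the values of $s$ at the reflection steps $k$ with $k_0\le k<N'_{1/4}$; the last index is finite by Theorem~\ref{thm:strong}. Over this range $\bar d$ falls by more than $\frac14$ and by at most $\frac52$. Telescoping $\bar d$ with~\eqref{eq:dyn} and $M$ with~\eqref{eq:third}, we obtain
\[
\frac2n\sum_{t=1}^Ts_t\ge\frac14-\cO(n^{-1}),\qquad
2\sum_{t=1}^Ts_t^3\le\frac{75}{\beta^2n^2}+\cO(n^{-3}).
\]
H\"older's inequality now yields $T^2\ge\bigl(\sum_ts_t\bigr)^3\big/\sum_ts_t^3=\Omega(n^5)$. \qed

\begin{thebibliography}{99}

\bibitem{CSV}
A.~R. Conn, K.~Scheinberg, and L.~N. Vicente.
\emph{Introduction to Derivative-Free Optimization}. SIAM, 2009.

\bibitem{KLT}
T.~G. Kolda, R.~M. Lewis, and V.~Torczon.
Optimization by direct search: new perspectives on some classical and modern methods.
\emph{SIAM Review}, 45(3):385--482, 2003.

\bibitem{SHH}
W.~Spendley, G.~R. Hext, and F.~R. Himsworth.
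Sequential application of simplex designs in optimisation and evolutionary operation.
\emph{Technometrics}, 4(4):441--461, 1962.

\bibitem{NM}
J.~A. Nelder and R.~Mead.
A simplex method for function minimization.
\emph{The Computer Journal}, 7(4):308--313, 1965.

\bibitem{CHW}
L.~Cao, W.~Hu, and J.~Wang.
Complexity analysis of the regular simplicial search method with reflection and shrinking steps for derivative-free optimization.
arXiv:2508.16561, August 2025.

\bibitem{CWY}
L.~Cao, Z.~Wen, and Y.~Yuan.
The error in multivariate linear extrapolation with applications to derivative-free optimization.
arXiv:2307.00358, 2023. See also arXiv:2209.12606.

\bibitem{Yu}
W.-C. Yu.
The convergence property of the simplex evolutionary techniques.
\emph{Scientia Sinica}, Special Issue of Mathematics, 1:68--77, 1979.

\bibitem{Rykov}
A.~S. Rykov.
Simplex methods of direct search.
\emph{Automation and Remote Control}, 41(6):784--793, 1980.

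\bibitem{McKinnon}
K.~I.~M. McKinnon.
Convergence of the Nelder--Mead simplex method to a nonstationary point.
\emph{SIAM Journal on Optimization}, 9(1):148--158, 1998.

\bibitem{Kelley}
C.~T. Kelley.
Detection and remediation of stagnation in the Nelder--Mead algorithm using a sufficient decrease condition.
\emph{SIAM Journal on Optimization}, 10(1):43--55, 1999.

\bibitem{Tseng}
P.~Tseng.
Fortified-descent simplicial search method: a general approach.
\emph{SIAM Journal on Optimization}, 10(1):269--288, 1999.

\bibitem{Vicente}
L.~N. Vicente.
Worst case complexity of direct search.
\emph{EURO Journal on Computational Optimization}, 1:143--153, 2013.

\bibitem{KR}
J.~Kone\v{c}n\'y and P.~Richt\'arik.
Simple complexity analysis of simplified direct search.
arXiv:1410.0390, 2014.

\bibitem{Dzahini}
K.~J. Dzahini.
Expected complexity analysis of stochastic direct-search.
arXiv:2003.03066, 2020.

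\end{thebibliography}

\end{document}
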